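\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{definition}{Definition}[section]
\newcommand{\LL}{\mathsf{L}}
\newcommand{\MM}{\mathsf{M}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{Mass-based distributive multigrid for the Stokes equations in a box with no-slip walls: smoothing property and $V$-cycle convergence}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Distributive relaxation for the Stokes equations is derived from the commutation of the Laplacian with the gradient, which fails at a no-slip wall. We show that commutation is not needed. For the marker-and-cell scheme on uniform grids in the unit square or cube with no-slip conditions, we prove the smoothing property for a class of distributive schemes that includes the mass-based and the weighted-Jacobi scheme. The same velocity smoother is used in both substeps, and there is no extra boundary relaxation. With sufficiently many smoothing steps, the $W$-cycle contracts uniformly in the number of levels, and so does the $V$-cycle with multilinear velocity transfers. For the cheaper Raviart--Thomas (six-point) transfers we obtain a sharp condition: the mass-based $V$-cycle is a uniform contraction in the energy norm for some fixed number of smoothing steps if and only if its effective weight, taken in $(0,1]$, equals $\frac34$. In two dimensions this is the weight selected by local Fourier analysis. With the same transfers, constant-diagonal Jacobi weights in our admissible range never give a uniform contraction.
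\end{abstract}

\section{Introduction}

The distributive relaxation of Brandt and Dinar \cite{BD} is a standard multigrid smoother for the Stokes equations on staggered grids. Its local Fourier analysis (LFA) was carried out in \cite{NW} for the Gauss--Seidel version and in \cite{HM} for the weighted-Jacobi version. He \cite{He}, building on \cite{GH}, replaced the Jacobi step by a multiplication with the bilinear mass stencil $Q$. The resulting scheme, $Q$-DR, has smoothing factor $\frac13$ instead of $\frac35$, attained at the weight $\frac34$. In the periodic experiments of \cite{He} its $V$-cycle rates do not change under refinement, although only six-point velocity transfers are used.

Two obstacles separate these results from a convergence theorem for flow in a container. The first is the wall. The distributed operator is triangular only if the discrete Laplacian commutes with the discrete gradient. At a no-slip wall the commutator has the same order, $h^{-3}$, as each of its two terms. Wittum's theory of transforming smoothers \cite{Wit}, the closest earlier work, obtains the smoothing property from the triangular system and treats the commutator as a perturbation. Other authors reformulate the problem \cite{BVZ}, minimize the commutator \cite{WC}, or use a different smoother near the boundary \cite{TS}.

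The second obstacle is the $V$-cycle. The theory for Braess--Sarazin, Uzawa and block-preconditioned smoothers in \cite{BS,SZ,JRWZ,BLS} covers two-grid methods and $W$-cycles. The $V$-cycle theorem of Chen \cite{Chen} needs only one smoothing step, but it concerns smoothers that preserve the constraint in nested divergence-free spaces. Moreover, six-point transfers are piecewise constant in one direction, so they lie on the borderline of the order rule for transfers \cite{Hem}. For scalar cell-centered schemes, this borderline is known to allow uniform $W$-cycles \cite{BEPS} and, with jumping coefficients, divergent $V$-cycles \cite{Wong}.

We overcome both obstacles for the marker-and-cell (MAC) scheme on uniform grids in $(0,1)^d$, $d=2,3$, with no-slip conditions. The relaxation is defined in Section~\ref{sec:disc} from a symmetric velocity smoother $W$ with $\rho(WA)\le\frac{19}{10}$, where $A$ is the velocity Laplacian. It includes mass-based and Jacobi schemes. For these we prove the following.
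\begin{enumerate}
\item The relaxation converges and has the smoothing property, up to the walls and corners (Theorems~\ref{thm:ritt} and~\ref{thm:smooth}).
\item For a sufficiently large, level-independent number $\nu$ of pre- and post-smoothing steps, the $W$-cycle is a uniform contraction. So is the $V$-cycle with multilinear velocity transfers (Theorems~\ref{thm:W} and~\ref{thm:V}).
\item With the transfers of \cite{He}, the $Q$-DR $V$-cycle is a uniform contraction in the energy norm for some $\nu$ exactly when the effective weight is $\frac34$. For admissible constant-diagonal Jacobi weights it never is (Theorem~\ref{thm:iff}).
\end{enumerate}
To our knowledge, these are the first level-independent $V$-cycle bounds for distributive relaxation with no-slip walls. The third result shows that the mass stencil does more than lower the smoothing factor. At the weight $\frac34$ it annihilates the leading error of the interpolation.

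The main new ingredient is a formulation of the relaxation as a damped second-order recurrence, in which the wall only adds damping. Its resolvent estimate is a discrete relative of the analyticity of structurally damped systems \cite{CT}. We also use an interpolation argument of Lions \cite{Lions}, the extrapolation of invertibility due to Shneiberg \cite{Shn}, and the additive expansion of the $V$-cycle from Brenner's theory \cite{Bre}. That relaxation can improve an interpolation is familiar from smoothed aggregation \cite{VMB}.

Section~\ref{sec:disc} defines the discretization and the algorithms. Section~\ref{sec:smooth} proves the smoothing property, Section~\ref{sec:mg} treats the multigrid cycles, and Section~\ref{sec:concl} concludes.

\section{Discretization and relaxation schemes}\label{sec:disc}

Consider $-\triangle u+\nabla p=f$, $\nabla\cdot u=0$ in $\Omega=(0,1)^d$, $d\in\{2,3\}$, with $u=0$ on $\partial\Omega$. Level $k\ge0$ has $n_k=2^{k+2}$ cells in each direction and mesh size $h_k=1/n_k$. We omit $k$ when possible. The component $u_i$ lives on the interior faces normal to $e_i$. The pressure lives at the cell centers and has mean zero. Let $X_k$ be the space of pairs $x=(u,p)$, complexified when needed. Transposes refer to the inner product $(\cdot,\cdot)$, which is $h^d$ times the Euclidean one. The MAC system is
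\[
Lx=\begin{pmatrix}A&G\\ B&0\end{pmatrix}\begin{pmatrix}u\\p\end{pmatrix}=\begin{pmatrix}f\\g\end{pmatrix},\qquad G=B^T .
\]
Here $G$ is the difference gradient and $A=A_1+\dots+A_d$, where $A_j$ is the negative second difference in direction $j$. Normal velocities vanish on the walls, and tangential velocities are extended by odd reflection.

Put $A_p=BG$. Even reflection of the tangential velocities gives the free-slip Laplacian $A^{\rm fs}=GB+\mathrm{curl}^T\mathrm{curl}$, with $A^{\rm fs}G=GA_p$. We have $A=A^{\rm fs}+\Gamma$, where $\Gamma$ is diagonal and equals $2h^{-2}$ times the number of walls at distance $h/2$ from the unknown. Hence
\begin{equation}\label{eq:GB}
GB\le A,\qquad AG-GA_p=\Gamma G .
\end{equation}
The \emph{energy norm} is $\|x\|^2=(Au,u)+(p,p)$. We use the inf-sup stability of the MAC scheme (see, for example, \cite{GHL}): there is $c>0$, independent of $h$, such that
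\begin{equation}\label{eq:infsup}
(BA^{-1}Gp,p)\ge c\,(p,p)\quad\text{for all $p$ of mean zero.}
\end{equation}

\subsection{Relaxation schemes}

Let $W$ be a symmetric positive definite operator on velocities, and fix $0<\omega\le1$. Given the residual $(r_u,r_p)$, one relaxation step computes
\begin{equation}\label{eq:relax}
\delta_1=Wr_u,\qquad \delta_2=WG(r_p-B\delta_1),\qquad
u\leftarrow u+\omega(\delta_1+\delta_2),\qquad p\leftarrow p-\omega B\delta_2 .
\end{equation}
Put $\Sigma=BWG$. The error propagation operator is $S=I-\omega M^{-1}L$, where
\begin{equation}\label{eq:M}
M^{-1}=\begin{pmatrix}W-WGBW&WG\\ \Sigma BW&-\Sigma\end{pmatrix},\qquad
M=\begin{pmatrix}W^{-1}&G\Sigma^{-1}\\ B&I-\Sigma^{-1}\end{pmatrix}.
\end{equation}

\begin{definition}
The family $W=W_k$ is \emph{admissible} if there are positive constants $c_0,c_1,\tau$, independent of $k$, such that
\begin{gather}
c_0h^2I\le W\le c_1h^2I,\qquad \rho(WA)\le\tfrac{19}{10},\label{eq:W1}\\
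(h^{-2}W-\tau I)^2\le c_1h^2A.\label{eq:W2}
\end{gather}
\end{definition}

{\bf Mass-based distributive relaxation ($Q$-DR)}: Take
\[
W=\alpha^{-1}Q,\qquad Q=h^2\prod_{j=1}^d\Big(I-\frac{h^2}{6}A_j\Big),\qquad \alpha\ge1 .
\]
This is the multilinear mass stencil with the boundary closure of $A$. The $A_j$ commute, and $h^2A_j$ has eigenvalues $\xi_j\in[0,4]$. By the arithmetic--geometric mean inequality, the eigenvalues of $QA$ satisfy
\begin{equation}\label{eq:QA}
\Big(\sum_j\xi_j\Big)\prod_j\Big(1-\frac{\xi_j}6\Big)\le 6\Big(\frac d{d+1}\Big)^{d+1}<\frac{19}{10}.
\end{equation}
Since $\prod_j(1-\xi_j/6)$ lies in $[3^{-d},1]$ and equals $1+O(\sum_j\xi_j)$, the family is admissible with $\tau=1/\alpha$. We call $\omega/\alpha$ the \emph{effective weight}. On a periodic grid the mass stencil commutes with $G$, and \eqref{eq:relax} is the scheme of \cite{He} with $\alpha_D=\alpha$ and $\omega_D=\omega$. Thus \eqref{eq:relax} only specifies how that scheme is closed at the walls. The optimal choice in \cite{He} is $\alpha=1$, $\omega=\frac34$.

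{\bf Distributive weighted-Jacobi relaxation}: Take $W=h^2I/(2d\alpha)$ with $\alpha\ge\frac{20}{19}$. Then \eqref{eq:relax} uses exactly the distribution of \cite{BD}, also at the walls. The choice $W=(\alpha\,\mathrm{diag}A)^{-1}$ is admissible too. Indeed, $A$ is diagonally dominant, its diagonal is constant off the support of $\Gamma$, and $\Gamma\le A$.

\subsection{Multigrid cycles}

The prolongation $P=P_k=\mathrm{diag}(P_u,P_p)$ maps $X_{k-1}$ to $X_k$. The pressure is interpolated by piecewise constants, and $u_i$ is interpolated linearly in direction $i$. In the other directions $u_i$ is interpolated either by piecewise constants (\emph{Raviart--Thomas transfers}) or linearly with odd reflection (\emph{multilinear transfers}). For $d=2$ the first choice gives the six-point and four-point transfers of \cite{He}.

The restriction is $P^T$, the coarse operators are rediscretized, and level $0$ is solved exactly. With $\nu$ pre- and $\nu$ post-smoothing steps, the error operators are $E_0=0$ and
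\begin{equation}\label{eq:E}
E_k=S_k^\nu(I-P_kZ_k)S_k^\nu+S_k^\nu P_kE_{k-1}^{\gamma}Z_kS_k^\nu,\qquad Z_k=L_{k-1}^{-1}P_k^TL_k .
\end{equation}
The $V$-cycle has $\gamma=1$ and the $W$-cycle has $\gamma=2$.

The symbols $\lesssim$, $\simeq$ and $O(\cdot)$ hide constants that are independent of the levels and, unless stated otherwise, of $\nu$.

\section{Smoothing analysis}\label{sec:smooth}

\subsection{A resolvent estimate without commutation}

This subsection is purely algebraic. Let $A$ and $W$ be any symmetric positive definite matrices, and let $B=G^T$ be surjective with $GB\le A$. Write $\langle u,v\rangle=(W^{-1}u,v)$, with norm $|\cdot|$. The operators
\[
N=WA,\qquad T=WGB,\qquad H=N-T
\]
are self-adjoint and nonnegative in this inner product. They need not commute.

Represent the pressure by $\phi=WG\Sigma^{-1}p$. Then $WGp=T\phi$ and $|\phi|^2=(\Sigma^{-1}p,p)$. For $\omega=1$, one step maps the error $(u,\phi)$ to $(u^+,\phi^+)$, where
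\begin{equation}\label{eq:step}
v=(I-N)u-T\phi,\qquad u^+=(I-T)v,\qquad \phi^+=\phi+Tv .
\end{equation}
Put $\|x\|_W^2=|u|^2+|\phi|^2$. Expanding $|\phi^+|^2$ and substituting $T\phi=(I-N)u-v$ gives
\begin{equation}\label{eq:energy}
\|x\|_W^2-\|x^+\|_W^2=|u-(I-N)v|^2+\big\langle(2N-N^2+2T-2T^2)v,v\big\rangle .
\end{equation}
If $N\le\frac43$, the last operator is at least $\frac23(N-T)\ge0$, so $\|x\|_W$ does not increase. To obtain smoothing, and to reach $N\le\frac{19}{10}$, we need a scalar inequality.

\begin{lemma}\label{lem:scalar}
Let $|\lambda|=1$, $\mu=\lambda-1\ne0$, $r=|\mu|$ and $0\le t\le\frac{19}{10}$. Put $\Phi(t)=(\mu+t)^2/\mu$. Then, with absolute constants,
\[
|\mu+t|\simeq r+t,\qquad \frac{|\Phi(t)|^2}{\frac{23}{12}-t}+(1-t)\re\Phi(t)\gtrsim t .
\]
\end{lemma}

\begin{proof}
Let $s=1-t$. From $\re\mu=-r^2/2$ and $\re\mu^{-1}=-\frac12$ we get
\[
|\mu+t|^2=t^2+sr^2,\qquad y:=2\re\Phi(t)=4t-t^2-r^2 .
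\]
This gives the first claim for $t\le\frac12$. For $t\ge\frac12$, use $|\lambda-s|\ge1-|s|\ge\frac1{10}$.

Suppose $s\ge0$. We may enlarge the denominator $\frac{23}{12}-t$ to $1+s$. Since $r\le2$,
\[
r^2\big(|\Phi|^2+s(1+s)\re\Phi\big)=t^4+\tfrac12\,s\,t\,r^2(7+s^2-r^2)\ge t\big(t^3+\tfrac32sr^2\big)\gtrsim tr^2 .
\]

Suppose $s=-a\in[-\frac9{10},0]$. Here $|\Phi|\to\infty$ uniformly as $r\to0$, while $y$ stays bounded. By compactness it suffices to prove that the expression is positive. This is clear if $ay\le0$. Otherwise, write $t^2+sr^2=(1+a)(1-a)^2+ay$. Then
\[
|\Phi|^2\ge 4r^{-2}(1+a)(1-a)^2ay\ge(1+a)(1-a)^2ay ,
\]
and it remains to check that $2(1+a)(1-a)^2>\frac{11}{12}-a$. With $b=1-a$, the difference of the two sides is
\[
2(2-b)b^2-b+\tfrac1{12}=3\big(b-\tfrac16\big)^2+b^2(1-2b).
\]
The right side is positive for $0<b\le\frac12$. For $\frac12\le b\le1$, the left side is at least $2b^2-b+\frac1{12}>0$.
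\end{proof}

\begin{theorem}\label{thm:ritt}
In the setting of this subsection, assume $\rho(WA)\le\frac{19}{10}$ and $0<\omega\le1$. Then $\rho(S)<1$. Moreover, let $c_T$ be a constant with $|T\zeta|\le c_T|N\zeta|$ for all $\zeta$. Then
\begin{equation}\label{eq:ritt}
\|(\lambda-1)(\lambda-S)^{-1}\|_W\le C\qquad(|\lambda|\ge1),
\end{equation}
where $C$ depends only on $c_T$.
\end{theorem}

\begin{proof}
Some $c_T$ exists because $N$ is invertible. First take $\omega=1$, and let $\lambda,\mu,r$ be as in Lemma~\ref{lem:scalar}. Suppose $(\lambda-S)x=x_0$ and put $\delta=\|x_0\|_W$. With $Y=I-T$ and $v$ as in \eqref{eq:step},
\begin{equation}\label{eq:res}
\lambda u=Yv+u_0,\qquad \mu\phi=Tv+\phi_0 .
\end{equation}
Eliminating $u$ and $\phi$ gives
\[
\Phi(T)v+HYv=(I-N)u_0-\lambda\mu^{-1}T\phi_0 .
\]
Let $e$ be $\Phi(T)^{-1}$ applied to the right side. Lemma~\ref{lem:scalar} gives $|(r+T)e|\lesssim\delta$. Set
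\[
z=v-e,\qquad a=Yv,\qquad m=|(r+T)z|,\qquad K=\delta(m+\delta).
\]
Then $\Phi(T)z=-Ha$. We will show that $m\lesssim\delta$.

\emph{Step 1: dissipation.} Let $D=\frac{23}{12}-T$ and $\vartheta=\frac{114}{115}$. Then $0\le H\le\frac{19}{10}-T\le\vartheta D$, and so $HD^{-1}H\le\vartheta H$. By Lemma~\ref{lem:scalar} and the spectral theorem for $T$,
\begin{align*}
\langle Ha,a\rangle&=-\re\langle\Phi(T)z,Yz\rangle-\re\langle\Phi(T)z,Ye\rangle\\
&\le\langle D^{-1}Ha,Ha\rangle-c\langle Tz,z\rangle+Cr^{-1}m\delta .
\end{align*}
Hence $r\langle Ha,a\rangle+r\langle Tz,z\rangle\lesssim K$. Also $r\langle Te,e\rangle\lesssim\delta^2$, so $r\langle Tv,v\rangle\lesssim K$. Since $v=a+Tv$, it follows that $r\langle Nv,v\rangle\lesssim K$. The Cauchy--Schwarz inequality for $H\le N$ gives, for every $\zeta$,
\begin{equation}\label{eq:test}
|\langle(\mu+T)^2z,\zeta\rangle|=r|\langle Ha,\zeta\rangle|\lesssim K^{1/2}\big(r\langle N\zeta,\zeta\rangle\big)^{1/2}.
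\end{equation}

\emph{Step 2: two test vectors.} Take $\zeta=v$ in \eqref{eq:test}. Since $|\langle(\mu+T)^2z,e\rangle|\lesssim m\delta$, we get $|\langle(\mu+T)^2z,z\rangle|\lesssim K$. Therefore
\[
|Tz|^2\le r^2|z|^2+CK .
\]
Next take $\zeta=r(r+N)^{-1}z$. Then $r\langle N\zeta,\zeta\rangle\le m^2$, and
\[
r|z-\zeta|=|N\zeta|\le\big(r\langle Nv,v\rangle\big)^{1/2}+r|e|\lesssim K^{1/2}.
\]
Thus $|T\zeta|\lesssim K^{1/2}$ as well. Each term on the right of
\[
\mu^2|z|^2=\langle(\mu+T)^2z,\zeta\rangle-\langle(2\mu+T)z,T\zeta\rangle+\mu^2\langle z,z-\zeta\rangle
\]
is therefore $O(K^{1/2}m)$. Together these bounds give $m^2\lesssim K+K^{1/2}m$. Hence $m^2\lesssim K$ and $m\lesssim\delta$. So $|(r+T)v|\lesssim\delta$, and \eqref{eq:res} yields $r\|x\|_W\lesssim\delta$.

\emph{Step 3: the exterior of the disk.} By Step 2 and the invertibility of $M$ and $L$, the matrix $S$ has no eigenvalue on the unit circle. The same holds with $W$ replaced by $\beta W$, for every $\beta\in(0,1]$. For $\beta=\frac23$, identity \eqref{eq:energy} places all eigenvalues in the closed disk. Continuity in $\beta$ gives $\rho(S)<1$. The maximum principle, applied in the exterior of the disk including $\infty$, gives \eqref{eq:ritt}.

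For general $\omega$ we have $S=(1-\omega)I+\omega S'$, where $S'$ is the undamped operator. The left side of \eqref{eq:ritt} equals the same expression for $S'$ at $\lambda'=1+(\lambda-1)/\omega$, and $|\lambda'|\ge1$.
\end{proof}

\subsection{Smoothing in the energy scale}

We return to the MAC scheme and assume from now on that $W$ is admissible. The grid functions
\[
\prod_j\sin(\pi\kappa_jx_j),\qquad 1\le\kappa_i\le n-1,\quad 1\le\kappa_j\le n\ \ (j\ne i),
\]
form an orthogonal basis for the component $u_i$. For the pressure we use $\prod_j\cos(\pi\kappa_jx_j)$ with $0\le\kappa_j\le n-1$ and $\kappa\ne0$. We normalize these functions and call them \emph{modes} with \emph{label} $\kappa$. They are eigenvectors of $A$ and $A_p$, respectively, with eigenvalue $4h^{-2}\sum_j\sin^2(\theta_j/2)\simeq|\kappa|^2$, where $\theta=\pi h\kappa$.

Let $\Lambda$ multiply each mode by $|\kappa|$, and define
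\[
|w|_s^2=(\Lambda^{2s}w,w),\qquad \|x\|_s^2=|u|_{1+s}^2+|p|_s^2 .
\]
Then $\|x\|_0\simeq\|x\|$. We write $\|\cdot\|_{s\to t}$ for operator norms. The inner product of $\|\cdot\|_0$ is $\langle x,y\rangle_0=(\Theta x,y)$, with $\Theta=\mathrm{diag}(\Lambda^2,I)$. A star denotes the adjoint in this inner product, so $\|F^*\|_{s\to t}=\|F\|_{-t\to-s}$.

We identify modes of the same component and label on different levels. This makes $X_0\subset X_1\subset\cdots$, isometrically in all these norms. Let $\Pi_k$ be the orthogonal projection onto $X_k$. For $s\le t$,
\begin{equation}\label{eq:inv}
\|\Pi_k\|_{s\to t}\lesssim h_k^{s-t},\qquad\|I-\Pi_k\|_{t\to s}\lesssim h_k^{t-s}.
\end{equation}
Finally, put
\[
\LL=\Theta^{-1}L,\qquad \MM=\omega^{-1}h^2\Theta^{-1}M,\qquad\cA=\MM^{-1}\LL=h^{-2}(I-S).
\]
Note that $\LL^*=\LL$.

\begin{lemma}\label{lem:basic}
We have $|GBu|_0\lesssim|Au|_0$, $\|\MM x\|_1\simeq\|x\|_{-1}$, and $\|\LL\|_{s\to s}\lesssim1$ for $|s|\le1$. There is $\eps\in(0,\frac12]$, depending only on $d$, such that $\|\LL^{-1}\|_{s\to s}\lesssim1$ for $|s|\le\eps$.
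\end{lemma}

\begin{proof}
The differences $\partial_j\partial_iu_i$ that occur in $GBu$ satisfy $|\partial_j\partial_iu_i|_0^2\le(A_jA_iu_i,u_i)$. This proves the first bound.

The second claim says that $h^2M$ is a uniform isomorphism from $|\cdot|_0\times|\cdot|_{-1}$ to $|\cdot|_0\times|\cdot|_1$. This follows block by block from \eqref{eq:M}, using $W\simeq h^2I$, $\Sigma\simeq h^2A_p$, $|Gp|_0\simeq|p|_1$, $|Bu|_{-1}\lesssim|u|_0$ and \eqref{eq:inv}.

Next, $\|\LL x\|_1^2=|Au+Gp|_0^2+|Bu|_1^2\lesssim\|x\|_1^2$. Self-adjointness gives the bound for $s=-1$. By the three-lines theorem, the analytic function $z\mapsto\Lambda^z\LL\Lambda^{-z}$ is uniformly bounded in $\|\cdot\|_{0\to0}$ for $|\re z|\le1$. Cauchy's estimate gives $\|\Lambda^s\LL\Lambda^{-s}-\LL\|_{0\to0}\lesssim|s|$ for $|s|\le\frac12$. By \eqref{eq:GB} and \eqref{eq:infsup}, $\|\LL^{-1}\|_{0\to0}\lesssim1$. A Neumann series completes the proof.
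\end{proof}

This $\eps$ is fixed for the rest of the paper.

\begin{theorem}\label{thm:smooth}
Let $W$ be admissible and $\nu\ge1$. With $(r_u,r_p)=LS^\nu x$, the smoothing property
\begin{equation}\label{eq:sp}
|r_u|_0+|r_p|_1\lesssim\frac1{\nu h^2}\big(|u|_0+|p|_{-1}\big)
\end{equation}
holds. For $s\le t$ in $\{-1\}\cup[-\eps,\eps]$,
\begin{equation}\label{eq:S}
\|S^\nu\|_{s\to t}\lesssim(\nu h^2)^{(s-t)/2},\qquad\|I-S^\nu\|_{t\to s}\lesssim(\nu h^2)^{(t-s)/2}.
\end{equation}
There is a level-independent $\varphi\in(\frac\pi2,\pi)$ such that, for $z\neq0$ with $|\arg z|\le\varphi$ and the same $s,t$,
\begin{equation}\label{eq:R}
\|z(z+\cA)^{-1}\|_{s\to t}\lesssim|z|^{(t-s)/2},\qquad\|\cA(z+\cA)^{-1}\|_{t\to s}\lesssim|z|^{(s-t)/2}.
\end{equation}
Finally, for $|s|\le\eps$,
\begin{equation}\label{eq:exp}
\sup_{\beta\ge0}\|e^{-\beta\cA}\|_{s\to s}\lesssim1,\qquad\|S^\nu-e^{-\nu h^2\cA}\|_{s\to s}\lesssim\nu^{-1/2}.
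\end{equation}
\end{theorem}

\begin{proof}
By \eqref{eq:GB}, \eqref{eq:W1} and Lemma~\ref{lem:basic}, Theorem~\ref{thm:ritt} applies with $c_T\lesssim1$. Also $\|x\|_W\simeq h^{-1}\|x\|_{-1}$.

We use the following theorem \cite{Lyu,NZ}: a bounded operator that satisfies Ritt's condition $\sup_{|\lambda|>1}\|(\lambda-1)(\lambda-S)^{-1}\|<\infty$ has $\sup_\nu(\|S^\nu\|+\nu\|(I-S)S^\nu\|)<\infty$. Applied to the direct sum over all levels, it gives
\[
\|S^\nu\|_{-1\to-1}+\nu h^2\|\cA S^\nu\|_{-1\to-1}\lesssim1 .
\]
Since $\|\cA x\|_{-1}\simeq\|\LL x\|_1$, this proves \eqref{eq:sp}.

Taking $\lambda=1+h^2z$ in \eqref{eq:ritt} gives $\|z(z+\cA)^{-1}\|_{-1\to-1}\lesssim1$ for $\re z\ge0$. A Neumann series extends this to a larger sector. Further, $e^{-\beta h^2\cA}$ is the mean of $S^j$ when $j$ is Poisson distributed with mean $\beta$. Since $\|S^j-S^\nu\|_{-1\to-1}\lesssim|j-\nu|/\nu$, we obtain \eqref{eq:exp} for $s=-1$.

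To transfer these bounds, set $[x]_{-1}=\|x\|_{-1}$ and $[x]_1=\|\LL x\|_1$. Let $[\,\cdot\,]_s$ be the Hilbert interpolation norm between them with parameter $(1+s)/2$. From $[x]_1\lesssim\|x\|_1$ we get $[x]_s\lesssim\|x\|_s$. The form $\langle\LL x,y\rangle_0$ is bounded by $[x]_1[y]_{-1}$ and by $[x]_{-1}[y]_1$, hence by $[x]_s[y]_{-s}$. For $|s|\le\eps$ it follows that
\[
\|x\|_s\lesssim\|\LL x\|_s=\sup_y\frac{|\langle\LL x,y\rangle_0|}{\|y\|_{-s}}\lesssim[x]_s .
\]
Thus the two scales are equivalent for $s\in\{-1\}\cup[-\eps,\eps]$.

All the operators in the statement commute with $\cA$. Since $[x]_1\simeq\|\cA x\|_{-1}$, their bounds in $[\,\cdot\,]_{-1}$ also hold in $[\,\cdot\,]_1$. From $[\,\cdot\,]_{-1}$ to $[\,\cdot\,]_1$, the norms of $S^\nu$ and $z(z+\cA)^{-1}$ are $O((\nu h^2)^{-1})$ and $O(|z|)$. In the opposite direction, the norms of $I-S^\nu=h^2\cA\sum_{j<\nu}S^j$ and $\cA(z+\cA)^{-1}$ are $O(\nu h^2)$ and $O(|z|^{-1})$. Interpolation gives \eqref{eq:S}--\eqref{eq:exp}.
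\end{proof}

\section{Multigrid convergence}\label{sec:mg}

Operators defined on $X_{k-1}$ are extended by zero on its orthogonal complement. We write $\Pi=\Pi_{k-1}$ and $F=\mathrm{diag}(F_u,F_p)=P-\Pi$.

\begin{definition}
A family of operators $D_k$ on $X_k$ is \emph{negligible} if $\|D_k\|_{\eps\to-\eps}\lesssim h_k^{2\eps}$. We write $\equiv$ for equality up to a negligible family.
\end{definition}

By \eqref{eq:inv}, a negligible family satisfies $\|D\|_{t\to s}\lesssim h^{t-s}$ for all $s,t\in[-\eps,\eps]$. Negligibility is preserved by taking adjoints, and by multiplying with operators that are uniformly bounded in $\|\cdot\|_{\pm\eps}$. By interpolation and \eqref{eq:inv}, a sufficient condition is
\begin{equation}\label{eq:crit}
\|D\|_{1\to0}+\|D\|_{0\to-1}\lesssim h .
\end{equation}
By \eqref{eq:inv} and \eqref{eq:S}, we have $\Pi\equiv I$ and $S\equiv I$.

\subsection{Grid transfers and the $W$-cycle}

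In one dimension, let $\psi_\kappa$ be a coarse sine or cosine mode and put $\theta=\pi h_k\kappa\le\frac\pi2$. The addition formulas show that interpolation maps $\psi_\kappa$ to
\begin{equation}\label{eq:alias}
\cos^m(\theta/2)\,\psi_\kappa\pm\sin^m(\theta/2)\,\psi_{n_k-\kappa}.
\end{equation}
Here $m=1$ for piecewise constant interpolation, $m=2$ for vertex-centered linear interpolation, and $m=3$ for cell-centered linear interpolation. The top label $\kappa=n_{k-1}$ is an exception: its mode is mapped to a bounded multiple of itself. This does not affect the estimates below, because then $\theta=\frac\pi2$.

In $d$ dimensions we take tensor products. Different coarse labels produce disjoint sets of fine labels, so estimates may be checked mode by mode. In particular,
\begin{equation}\label{eq:T1}
|F_uu|_0\lesssim h|u|_1,\qquad|F_pp|_0\lesssim h|p|_1,\qquad|F_pp|_{-1}\lesssim h|p|_0 .
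\end{equation}
For multilinear transfers, all coefficients of $F_u$ are $O(|\theta|^2)$. For Raviart--Thomas transfers there is one kind of exception, which we call a \emph{shear alias}. It is a mode of $u_i$ whose label is reflected in exactly one direction $j\ne i$, and its coefficient is $O(|\theta|)$. The remaining part of $F_uu$ has norm $O(h^2|u|_2)$ in $|\cdot|_0$. A shear alias keeps its label in direction $i$, which is the direction in which $B$ differentiates $u_i$. Hence, for both kinds of transfers,
\begin{equation}\label{eq:T2}
|BF_uu|_0\lesssim h|u|_2 .
\end{equation}

\begin{lemma}\label{lem:L}
We have $\LL_k\equiv\LL_{k-1}$ and $\LL_k^{-1}\equiv\LL_{k-1}^{-1}$.
\end{lemma}

\begin{proof}
The operator $\Delta=\LL_k-\LL_{k-1}$ is self-adjoint. By \eqref{eq:crit}, it suffices to prove $|\langle\Delta x,y\rangle_0|\lesssim h\|x\|_1\|y\|_0$. By \eqref{eq:inv} and Lemma~\ref{lem:basic}, we may assume $x,y\in X_{k-1}$. The eigenvalues of $A$ on the two levels differ by $O(h|\kappa|^3)$, which settles the velocity block.

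For the other blocks we use the Raviart--Thomas transfers as a tool. They satisfy $B_kP_u=P_pB_{k-1}$, and $P_p$ is an isometry. Thus
\[
(B_{k-1}u,p)-(B_ku,p)=(B_ku,F_pp)+(B_kF_uu,P_pp).
\]
By \eqref{eq:T1} and \eqref{eq:T2}, the right side is bounded by a constant times each of
\[
|B_ku|_1|F_pp|_{-1}+|B_kF_uu|_0|p|_0\lesssim h|u|_2|p|_0,\qquad
|u|_1|F_pp|_0+|F_uu|_0|P_pp|_1\lesssim h|u|_1|p|_1 .
\]
This proves $\Delta\equiv0$. Finally, $\LL_k^{-1}-\LL_{k-1}^{-1}=\LL_k^{-1}(I-\Pi-\Delta\LL_{k-1}^{-1})\equiv0$.
\end{proof}

\begin{theorem}\label{thm:W}
Let $W$ be admissible and use either kind of transfers. There are $C$ and $\nu_0$ such that the $W$-cycle satisfies $\|E_k\|\le C\nu^{-\eps/2}$ for all $k$ and all $\nu\ge\nu_0$.
\end{theorem}

\begin{proof}
By \eqref{eq:T1} and \eqref{eq:inv}, $\|F\|_{0\to0}\lesssim1$ and $\|F\|_{0\to-\eps}=\|F^*\|_{\eps\to0}\lesssim h^\eps$. Since $Z=\LL_{k-1}^{-1}(\Pi+F^*)\LL_k$, Lemma~\ref{lem:L} gives
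\begin{equation}\label{eq:Z}
\|Z\|_{0\to0}\lesssim1,\qquad\|I-Z\|_{\eps\to0}\lesssim h^\eps .
\end{equation}
Write $I-PZ=(I-Z)-FZ$. By \eqref{eq:S}, $\|S^\nu(I-PZ)S^\nu\|_{0\to0}\lesssim\nu^{-\eps/2}$. By \eqref{eq:E}, the numbers $q_k=\|E_k\|_{0\to0}$ satisfy $q_k\le C\nu^{-\eps/2}+Cq_{k-1}^2$. If $4C^2\nu^{-\eps/2}\le1$, induction gives $q_k\le2C\nu^{-\eps/2}$.
\end{proof}

\subsection{The $V$-cycle}

We call the relaxation and the transfers \emph{compatible} if
\begin{equation}\label{eq:comp}
|(I-\omega WA)F_uu|_0\lesssim h^2|u|_2 .
\end{equation}

\begin{lemma}\label{lem:comp}
Compatibility holds in each of the following cases:
\begin{enumerate}
\item[(a)] multilinear transfers and any admissible $W$;
\item[(b)] Raviart--Thomas transfers and $Q$-DR with $\omega/\alpha=\frac34$.
\end{enumerate}
Whenever it holds, $SP\equiv I$ and $ZS\equiv I$.
\end{lemma}

\begin{proof}
Since $WA$ is uniformly bounded, only the shear aliases matter. In case (a) there are none. In case (b), a shear alias has $\xi_j=4+O(|\theta|^2)$ in one direction and $\xi_l=O(|\theta|^2)$ in the others. By \eqref{eq:QA}, the operator $I-\frac34QA$ multiplies it by
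\[
1-\tfrac34\cdot4\cdot\tfrac13+O(|\theta|^2)=O(|\theta|^2).
\]
This proves \eqref{eq:comp}.

Now assume \eqref{eq:comp}, and let $S^\sharp=I-\omega M^{-T}L=\LL^{-1}S^*\LL$. Then $S^\sharp\equiv I$. We verify \eqref{eq:crit} for $SF$ and $S^\sharp F$. By Lemma~\ref{lem:basic}, the operators $I-S$ and $I-S^\sharp=h^2(\MM^*)^{-1}\LL$ are $O(h^2)$ in $\|\cdot\|_{1\to-1}$. By \eqref{eq:inv}, $S$ and $S^\sharp$ are therefore bounded in $\|\cdot\|_{-1}$ and in $\|\cdot\|_0$. So \eqref{eq:T1} gives the bound from $0$ to $-1$, and the pressure part of the bound from $1$ to $0$.

For the velocity part, \eqref{eq:M} shows that
\begin{equation}\label{eq:Mlead}
\|M^{-1}(f,g)-(Wf,0)\|_0+\|M^{-T}(f,g)-(Wf,0)\|_0\lesssim|BWf|_0+|g|_0 .
\end{equation}
Put $a=F_uu$ and $v=(I-\omega WA)a$. Apply \eqref{eq:Mlead} to $(f,g)=(Aa,Ba)$, for which $\omega BWf=Ba-Bv$. With \eqref{eq:T2} and \eqref{eq:comp}, we get
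\[
\|S(a,0)\|_0+\|S^\sharp(a,0)\|_0\lesssim h^{-1}|v|_0+|Ba|_0\lesssim h|u|_2 .
\]
Hence $SP\equiv I$ and $S^\sharp P\equiv I$. Finally, $(ZS)^*=\LL_kS^\sharp P\LL_{k-1}^{-1}\equiv I$ by Lemma~\ref{lem:L}.
\end{proof}

A $V$-cycle multiplies one smoothing operator from each level. Separate bounds for these operators would give a constant that grows with the number of levels. The next two lemmas show that they all approximate a single semigroup.

\begin{lemma}\label{lem:M}
For $y\in X_{k-1}$ we have $\|(\MM_k-\MM_{k-1})y\|_1\lesssim\eta$, where $\eta=(h\|y\|_0\|y\|_{-1})^{1/2}$.
\end{lemma}

\begin{proof}
Let $y=(u,p)$, and note that $h\|y\|_0\lesssim\eta$. For every pressure $q$ on either level,
\begin{equation}\label{eq:trace}
|Gq|_1^2\simeq|A_pq|_0^2+(\Gamma Gq,Gq)\lesssim h^{-1}|q|_1|q|_2 .
\end{equation}
For the first term this is \eqref{eq:inv}. For the second, apply the one-dimensional inequality $\max|w|^2\lesssim|w|_0^2+|w|_0|\partial w|_0$ to the tangential components of $Gq$, along the grid lines normal to each wall.

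For $l\in\{k-1,k\}$, let $q_l$ solve $\tau A_pq_l=p$ on level $l$. We claim that, in the norm $|\cdot|_0\times|\cdot|_1$,
\begin{equation}\label{eq:Mlimit}
h_l^2M_ly=(\tau^{-1}u+G_lq_l,\,-q_l)+O(\eta).
\end{equation}
We work on level $l$ and use \eqref{eq:M}. By \eqref{eq:W2}, $|h^2W^{-1}u-\tau^{-1}u|_0\lesssim h|u|_1$. Also $h^2|Bu+p|_1\lesssim h\|y\|_0$. Finally, $q=h^2\Sigma^{-1}p$ satisfies
\[
h^{-2}\Sigma(q-q_l)=-B(h^{-2}W-\tau I)Gq_l .
\]
So $|q-q_l|_1\lesssim h|Gq_l|_1\lesssim\eta$, by \eqref{eq:W2} and \eqref{eq:trace}. This proves \eqref{eq:Mlimit}.

It remains to compare the two levels in \eqref{eq:Mlimit}. Comparing eigenvalues gives $|q_k-q_{k-1}|_1\lesssim h|p|_0$. With $q=q_{k-1}$ and the Raviart--Thomas transfers,
\[
G_kq-G_{k-1}q=(G_kq-P_uG_{k-1}q)+F_uG_{k-1}q .
\]
The last term is $O(\eta)$ by \eqref{eq:T1} and \eqref{eq:trace}. The $i$th component of the gradient of a pressure mode is a product of one sine and $d-1$ cosines. Its factor is $-2h_k^{-1}\sin(\theta_i/2)$ on level $k$ and $-h_k^{-1}\sin\theta_i$ on level $k-1$. So \eqref{eq:alias} bounds the first term by $Ch|q|_2\lesssim\eta$.
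\end{proof}

\begin{lemma}\label{lem:semi}
For $k\le J$ and $\nu\ge1$ we have, on $X_J$,
\[
\|S_k^\nu\Pi_k-e^{-\nu h_k^2\cA_J}\|_{0\to0}\lesssim\nu^{-\eps/2}.
\]
\end{lemma}

\begin{proof}
Let $R_l=(z+\cA_l)^{-1}\Pi_l$, with $|\arg z|\le\varphi$. We claim that
\begin{equation}\label{eq:Rdiff}
\|z(R_l-R_{l-1})\|_{0\to0}\lesssim(h_l^2|z|)^{\eps/2}.
\end{equation}
By \eqref{eq:R}, we may assume $h_l^2|z|\le1$. On the complement of $X_{l-1}$, the claim follows from \eqref{eq:inv} and $\|zR_l\|_{-\eps\to0}\lesssim|z|^{\eps/2}$.

Let $x_0\in X_{l-1}$ with $\|x_0\|_0=1$. Put $x=R_{l-1}x_0$ and $y=\cA_{l-1}x$. Then
\[
z(R_l-R_{l-1})x_0=zR_l\MM_l^{-1}(\MM_l-\MM_{l-1})y-\cA_lR_l\LL_l^{-1}(\LL_l-\LL_{l-1})zx .
\]
By \eqref{eq:R}, we have $\|y\|_0\lesssim1$, $\|y\|_{-1}\lesssim|z|^{-1/2}$ and $\|zR_l\|_{-1\to0}\lesssim|z|^{1/2}$. Lemmas~\ref{lem:basic} and~\ref{lem:M} therefore bound the first term by $C(h_l^2|z|)^{1/4}$. By Lemma~\ref{lem:L}, the second is at most $Ch_l^\eps\|zx\|_\eps\lesssim(h_l^2|z|)^{\eps/2}$. Since $\eps\le\frac12$, this proves \eqref{eq:Rdiff}.

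Summing over $k<l\le J$ gives $\|R_J-R_k\|_{0\to0}\lesssim|z|^{-1}(h_k^2|z|)^{\eps/2}$. Integrating against $e^{\beta z}\,dz/(2\pi i)$ along the rays $\arg z=\pm\varphi$ yields
\[
\|e^{-\beta\cA_J}-e^{-\beta\cA_k}\Pi_k\|_{0\to0}\lesssim(h_k^2/\beta)^{\eps/2}.
\]
Take $\beta=\nu h_k^2$ and use \eqref{eq:exp}.
\end{proof}

\begin{theorem}\label{thm:V}
Let $W$ be admissible and let the transfers be compatible, for example as in case (a) or (b) of Lemma~\ref{lem:comp}. There are $C$ and $\nu_0$ such that the $V$-cycle satisfies
\[
\|E_J\|\le C\nu^{-\eps}\qquad\text{for all $J$ and all $\nu\ge\nu_0$.}
\]
\end{theorem}

\begin{proof}
Let $\nu\ge2$, and put $\ell_k=(\nu-1)^{1/2}h_k$ and $\sigma=\eps/2$. Define
\[
C_j=S_j^{\nu-1}(S_jP_j),\qquad V_k=C_J\cdots C_{k+1}S_k^{\nu-1}.
\]
Define $\widetilde C_j$ and $\widetilde V_k$ in the same way, with $S_j^*$ and $Z_j^*$ in place of $S_j$ and $P_j$. Unrolling \eqref{eq:E} gives
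\begin{equation}\label{eq:add}
E_J=\sum_{k=1}^JV_kD_k\widetilde V_k^*,\qquad D_k=S_k^2-(S_kP_k)(Z_kS_k).
\end{equation}
By Lemma~\ref{lem:comp}, $D_k$ is negligible.

\emph{Step 1: one level.} For $x\in X_{j-1}$, write $C_jx=S_j^{\nu-1}x+S_j^{\nu-1}(S_jP_j-I)x$. For the first term, interpolate Lemma~\ref{lem:semi} with the uniform bounds in $\|\cdot\|_\eps$. For the second, use $\|S_jP_j-I\|_{\sigma\to0}\lesssim h_j^\sigma$ and $\|S_j^{\nu-1}\|_{0\to\sigma}\lesssim\ell_j^{-\sigma}$. This gives
\begin{equation}\label{eq:C1}
\|(C_j-e^{-\ell_j^2\cA_J})x\|_\sigma\lesssim\nu^{-\eps/4}\|x\|_\sigma .
\end{equation}
The same splitting and \eqref{eq:S} give
\begin{equation}\label{eq:C2}
\|(C_j-I)x\|_s\lesssim\ell_j^{\sigma-s}\|x\|_\sigma\qquad(s=\pm\sigma/2).
\end{equation}

\emph{Step 2: many levels.} Let $y\in X_k$, $x_k=S_k^{\nu-1}y$, and $x_j=C_jx_{j-1}$ for $k<j\le J$. With $\beta_{ij}=\ell_{i+1}^2+\dots+\ell_j^2$,
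\[
x_j=e^{-\beta_{kj}\cA_J}x_k+\sum_{i=k+1}^je^{-\beta_{ij}\cA_J}\big(C_i-e^{-\ell_i^2\cA_J}\big)x_{i-1}.
\]
By \eqref{eq:exp}, \eqref{eq:C1} and the discrete Gronwall inequality,
\[
\|x_j\|_\sigma\lesssim(1+C\nu^{-\eps/4})^{j-k}\|x_k\|_\sigma .
\]
Choose $\nu_0$ with $1+C\nu_0^{-\eps/4}\le2^{\sigma/4}$. For $s=\pm\sigma/2$, the bounds \eqref{eq:C2} for the increments $x_j-x_{j-1}$ then decay geometrically, because $\sigma-s\ge\sigma/2$. Summing them and using \eqref{eq:S}, we find
\[
\|V_ky\|_s\lesssim\|x_k\|_s+\ell_k^{\sigma-s}\|x_k\|_\sigma\lesssim\ell_k^{-\eps-s}\|y\|_{-\eps}.
\]

\emph{Step 3: summation.} Let $y_k\in X_k$ and $a_k=\ell_k^{-\eps}\|y_k\|_{-\eps}$. For $k\le l$,
\[
|\langle V_ky_k,V_ly_l\rangle_0|\le\|V_ky_k\|_{\sigma/2}\|V_ly_l\|_{-\sigma/2}\lesssim2^{-\sigma(l-k)/2}a_ka_l .
\]
Therefore
\begin{equation}\label{eq:square}
\Big\|\sum_kV_ky_k\Big\|_0^2\lesssim\nu^{-\eps}\sum_kh_k^{-2\eps}\|y_k\|_{-\eps}^2 .
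\end{equation}
For indices in $[-\eps,\eps]$, the estimates \eqref{eq:S} and \eqref{eq:exp} also hold for the adjoints, as does Lemma~\ref{lem:semi}. Moreover, $S_j^*Z_j^*\equiv I$. Hence \eqref{eq:square} holds for $\widetilde V_k$ too. Its dual form is
\[
\sum_kh_k^{2\eps}\|\widetilde V_k^*x\|_\eps^2\lesssim\nu^{-\eps}\|x\|_0^2 .
\]
Apply \eqref{eq:square} to \eqref{eq:add} with $y_k=D_k\widetilde V_k^*x$. Since $\|y_k\|_{-\eps}\lesssim h_k^{2\eps}\|\widetilde V_k^*x\|_\eps$, we obtain $\|E_Jx\|_0^2\lesssim\nu^{-2\eps}\|x\|_0^2$.
\end{proof}

\subsection{Necessity of the weight $\frac34$}

If the shear aliases are damped but not annihilated, every level leaves a fixed amount of energy in the result. This leads to the following characterization.

\begin{theorem}\label{thm:iff}
Consider the $V$-cycle with Raviart--Thomas transfers and $0<\omega\le1$.
\begin{enumerate}
\item[(a)] For $Q$-DR with $\alpha\ge1$, there exists $\nu\ge1$ with $\sup_J\|E_J\|<1$ if and only if $\omega/\alpha=\frac34$.
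\item[(b)] For $W=h^2I/(2d\alpha)$ with $\alpha\ge\frac{20}{19}$, no such $\nu$ exists.
\end{enumerate}
\end{theorem}

\begin{proof}
Theorem~\ref{thm:V} gives sufficiency in (a). For the other claims, let $\chi(\vartheta)$ be the symbol of $I-\omega WA$ at the frequency $\vartheta e_2$. With $\xi=4\sin^2(\vartheta/2)$,
\[
\chi(\vartheta)=1-\frac\omega\alpha\,\xi\Big(1-\frac\xi6\Big)\quad\text{in (a)},\qquad
\chi(\vartheta)=1-\frac{\omega\xi}{2d\alpha}\quad\text{in (b)}.
\]
In (a), $\chi(\pi)=\chi(\frac\pi2)=1-\frac{4\omega}{3\alpha}$, and $\chi>0$ on $[0,\frac\pi4]$. In (b), $\chi>0$ everywhere. In both cases $|\chi|\le1$ and $\chi(\vartheta)=1+O(\vartheta^2)$. So, in all the cases to be excluded,
\[
\chi_\infty=\prod_{j\ge0}\chi(2^{-j}\pi)\ne0 .
\]

Fix $\nu$ and suppose $\sup_J\|E_J\|<1$. Constants may now depend on $\nu$. Let $\psi_m$ be the mode of $u_1$ with label $(1,m)$ if $d=2$, and $(1,m,1)$ if $d=3$. For $y=(u,p)$, put $\hat y(m)=(u,\psi_m)$. Let $x=(\psi_1,0)$ and $y_l=(I-E_l)x$. The $y_l$ are bounded in $\|\cdot\|_0$. By \eqref{eq:E},
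\[
I-E_l=I-S_l^{2\nu}+S_l^\nu P_l(I-E_{l-1})Z_lS_l^\nu .
\]
Hence \eqref{eq:S} and \eqref{eq:Z} give
\begin{equation}\label{eq:rec}
\|y_l-S_l^\nu P_ly_{l-1}\|_0\lesssim h_l^\eps .
\end{equation}

Each $\psi_m$ is an eigenvector of $A$ and $W$, and $|BW\psi_m|_0\lesssim h^2$ uniformly in $m$. By \eqref{eq:Mlead},
\begin{equation}\label{eq:coef}
\widehat{Sy}(m)=\hat y(m)-\omega\big(Ly,M^{-T}(\psi_m,0)\big)=\chi(\pi mh)\,\hat y(m)+O(h^2\|y\|_0).
\end{equation}
For $m=1$, equations \eqref{eq:alias}, \eqref{eq:rec} and \eqref{eq:coef} give $\hat y_l(1)=\hat y_{l-1}(1)+O(h_l^\eps)$. Thus $\hat y_l(1)$ has a limit $c$. The modes are orthogonal in the energy inner product, so $|1-\hat y_l(1)|\le\|E_l\|$. Hence $c\ne0$.

Now take $m_k=n_k-1$ and $b_{k,l}=m_k\hat y_l(m_k)$ for $l\ge k\ge1$. On level $k$, the mode $\psi_{m_k}$ is a shear alias of $\psi_1$, with coefficient $\pm\sin(\pi h_k/2)(1+O(h_k^2))$. The same three equations give
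\[
|b_{k,k}|\longrightarrow\tfrac\pi2\,|c|\,|\chi(\pi)|^\nu\qquad(k\to\infty).
\]
For $l>k$ they give
\[
b_{k,l}=\chi(\vartheta)^\nu\cos(\vartheta/2)\,b_{k,l-1}+O(h_l^\eps),\qquad\vartheta=2^{k-l}\pi(1-h_k).
\]
These multipliers have modulus at most $1$ and equal $1+O(4^{k-l})$. The errors sum to $O(h_k^\eps)$. Since $\prod_{j\ge1}\cos(2^{-j-1}\pi)=2/\pi$, we conclude that
\[
\lim_{k\to\infty}\lim_{l\to\infty}|b_{k,l}|=|c|\,|\chi_\infty|^\nu>0 .
\]
But $\sum_{k\le l}|b_{k,l}|^2\le\|y_l\|_0^2$ is bounded in $l$. This is a contradiction.
\end{proof}

\section{Conclusion}\label{sec:concl}

When the same velocity smoother is used in both substeps, the inequality $GB\le A$ can replace commutation in the analysis of distributive relaxation. For the no-slip MAC scheme in the square and the cube, this gives the smoothing property. With enough smoothing steps, it also gives uniformly convergent $W$-cycles and, for compatible transfers, $V$-cycles. With six-point transfers, the weight $\frac34$ that minimizes the smoothing factor in \cite{He} is the only effective weight in $(0,1]$ for which the mass-based $V$-cycle can be a uniform contraction in the energy norm.

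The results have several limits. The constants $\nu_0$ and $\eps$ are not explicit, and we do not prove that a single smoothing step attains the factor $\frac13$. The negative part of Theorem~\ref{thm:iff} concerns the energy norm of the cycle, not its spectral radius. Gauss--Seidel ordering of the distribution step is not covered. Theorem~\ref{thm:ritt} holds for any matrices that satisfy its hypotheses, but our level-independent bounds use the geometry of the box.

\end{document}
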